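\documentclass{article}
\usepackage{amsmath}
\usepackage{latexsym}
\usepackage{times}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{property}{Property}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}}
\newcommand{\DLex}{\mbox{\sc DoubleLex}}
\newcommand{\LEXCHAIN}{\mbox{\sc LexChain}}
\newcommand{\SLex}{\mbox{\sc SnakeLex}}
\newcommand{\lle}{\leq_{\rm lex}}
\newcommand{\zero}{\mathbf{0}}

\title{Propagating DoubleLex is NP-hard: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Row and column symmetry is commonly broken with the \DLex\ constraint,
which sorts both the rows and the columns of a matrix of variables
lexicographically. Katsirelos, Narodytska and Walsh proved that enforcing
domain consistency on this constraint is NP-hard, even with 0/1 variables.
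We give a much shorter proof of their theorem. It reduces directly from
SAT, using four rows for each propositional variable and a comparison of
two columns for each clause.
\end{abstract}

\section{Introduction}

A standard way to remove symmetric solutions is to require that a solution
be lexicographically no larger than its images under the symmetries of the
problem. When the group is large, Crawford {\it et al.}\ proposed imposing
this requirement for a set of generators only \cite{crawford}. In a matrix
with interchangeable rows and columns, swaps of neighbouring rows and of
neighbouring columns generate the group, and the resulting constraints sort
the matrix in both directions \cite{flener}. Their conjunction is known as
\DLex. Either direction alone is a \LEXCHAIN\ constraint, which Carlsson and
Beldiceanu showed how to propagate completely in polynomial time
\cite{lexchain}. Frisch {\it et al.}\ raised the problem of propagating the
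two directions together \cite{frisch}.

Katsirelos, Narodytska and Walsh settled this problem by proving it NP-hard
\cite{knw09}. They reduce from 1-in-3SAT on positive clauses. A variable
with $p$ occurrences takes $2p+4$ rows, along which its truth value cascades
to one cell after another, and a clause takes three sub-matrices of six rows
each. The argument goes through ten properties of the construction. It ends
with a global count, which matches the wrongly ordered pairs of columns
created by the variables against those repaired by the clauses. The
reduction is outlined again in \cite{knw10}, and Narodytska and Walsh build
on the theorem in their treatment of the \SLex\ constraint \cite{nw13}. We
are not aware of any other proof.

In this paper we prove the same theorem, again for 0/1 variables, with no
cascade and no counting. Two observations make this possible. First, all the
occurrences of a literal can share one row, since a single comparison with a
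row of 0s controls all of them at once. Second, a single comparison of two
columns already expresses a disjunction, so we can start from ordinary SAT.
The only outside result that we use is the NP-completeness of SAT
\cite{cook}.

Three devices come from \cite{knw09}: a column of free cells that can step
from 0 to 1 only once (their \emph{switcher}), pairs of rows or columns that
must be separated before a position at which they are wrongly ordered, and a
fixed header that keeps gadgets apart. A fixed border that sorts a matrix
whatever its interior also appears in \cite[Theorem~2]{knw10}.

\section{Background}

\paragraph{Constraint satisfaction problem.}
Each variable has a finite domain of values. A \emph{solution} of a
constraint gives every variable a value from its domain so that the
constraint holds. A \emph{support} of $X=a$ is a solution in which $X$ takes
the value $a$. To \emph{enforce domain consistency} is to delete exactly
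those values that have no support. This empties the domains iff the
constraint has no solution. Hence enforcing domain consistency is NP-hard
whenever deciding if there is a solution is NP-hard (see \cite{bessiere}).

\paragraph{Symmetry in CSP.}
For vectors of equal length, $u \lle v$ means that $u=v$ or that $u$ is
smaller at the first position where they differ. A sequence of vectors is
\emph{ordered} iff $u \lle v$ whenever $v$ comes directly after $u$. We read
rows from left to right and columns from top to bottom. Given a permutation
$\sigma$ of the cells of a matrix $M$, the \emph{lex-leader constraint} for
$\sigma$ is $M \lle \sigma(M)$, where each matrix is read as the
concatenation of its rows \cite{crawford}. Given a set of generators, we
call a value \emph{generator symmetric} iff it has no support in the
conjunction of their lex-leader constraints.

\section{Breaking generator symmetry}

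\begin{definition}
A matrix satisfies \DLex\ iff its rows are ordered from top to bottom and
its columns are ordered from left to right.
\end{definition}

We recall the well known link between this constraint and generators
\cite{flener}.

\begin{observation}
\label{o:generators}
\DLex\ is the conjunction of the lex-leader constraints for the swaps of
neighbouring rows and of neighbouring columns.
\end{observation}
\myproof
Swapping two equal rows or columns changes nothing. If we swap two unequal
rows, the first cell to change is in the upper row, at the first position
where the two differ. If we swap two unequal columns, it is in the left
column, at the first position where the two differ. In both cases the
lex-leader constraint says that this cell is smaller than the one with which
it is swapped, that is, that the two rows or columns are ordered.
\myqed

\section{Pruning generator symmetric values}

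By Observation~\ref{o:generators}, pruning all generator symmetric values
for these swaps is the same task as enforcing domain consistency on \DLex.

\begin{theorem}[Katsirelos, Narodytska and Walsh \cite{knw09}]
\label{t:main}
It is NP-complete to decide if a \DLex\ constraint has a solution, and hence
NP-hard to enforce domain consistency on it. This holds even when every
domain is a subset of $\{0,1\}$.
\end{theorem}
\myproof
A solution can be checked in polynomial time. For hardness, let $\varphi$ be
a CNF formula with variables $x_1,\ldots,x_n$ and clauses $c_1,\ldots,c_m$,
where $n,m \geq 1$. We build a matrix whose cells are either fixed to 0 or
1, or are \emph{free}, with domain $\{0,1\}$. Free cells are written $a_i$,
$b_i$ or $*$, and each $*$ is a separate variable. Exponents denote
repetition, and $\zero$ stands for $0^{2m}$.

Every row consists of a \emph{key} of $n+1$ cells followed by a \emph{tail}
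of $m$ pairs of cells, one pair for each clause. For a literal $\ell$, let
$w(\ell)$ be the tail whose $j$th pair is $0*$ if $\ell$ occurs in $c_j$,
and $00$ otherwise. From top to bottom, the rows are:
\[
\begin{array}{l@{\qquad}l|l}
 & \mbox{key} & \mbox{tail} \\ \hline
\mbox{one header row for each } k=1,\ldots,m
 & 0^{n+1} & (00)^{m-k}(11)^{k} \\ \hline
 & 0^{n-i}\;0\;1^{i} & w(x_i) \\
\mbox{four rows for each } i=1,\ldots,n
 & 0^{n-i}\;a_i\;1^{i} & \zero \\
 & 0^{n-i}\;b_i\;1^{i} & w(\neg x_i) \\
 & 0^{n-i}\;1\;1^{i} & \zero \\ \hline
\mbox{one last row} & 1^{n+1} & (10)^{m}
\end{array}
\]
This matrix has $4n+m+1$ rows and $n+2m+1$ columns, and can be built in
polynomial time. Figure~\ref{f:example} shows an example. The \emph{variable
gadget} of $x_i$ is its block of four rows, and the \emph{clause gadget} of
$c_j$ is the $j$th pair of tail columns. The three properties below concern
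an arbitrary instantiation of the free cells.

\begin{figure}[tb]
\[
\begin{array}{ccc|cc|cc|cc}
0&0&0&0&0&0&0&1&1\\
0&0&0&0&0&1&1&1&1\\
0&0&0&1&1&1&1&1&1\\ \hline
0&0&1&0&*&0&0&0&0\\
0&a_1&1&0&0&0&0&0&0\\
0&b_1&1&0&0&0&*&0&*\\
0&1&1&0&0&0&0&0&0\\ \hline
0&1&1&0&*&0&*&0&0\\
a_2&1&1&0&0&0&0&0&0\\
b_2&1&1&0&0&0&0&0&*\\
1&1&1&0&0&0&0&0&0\\ \hline
1&1&1&1&0&1&0&1&0
\end{array}
\qquad
\begin{array}{ccc|cc|cc|cc}
0&0&0&0&0&0&0&1&1\\
0&0&0&0&0&1&1&1&1\\
0&0&0&1&1&1&1&1&1\\ \hline
0&0&1&0&\mathbf{0}&0&0&0&0\\
0&\mathbf{0}&1&0&0&0&0&0&0\\
0&\mathbf{0}&1&0&0&0&\mathbf{1}&0&\mathbf{1}\\
0&1&1&0&0&0&0&0&0\\ \hline
0&1&1&0&\mathbf{1}&0&\mathbf{1}&0&0\\
\mathbf{1}&1&1&0&0&0&0&0&0\\
\mathbf{1}&1&1&0&0&0&0&0&\mathbf{0}\\
1&1&1&0&0&0&0&0&0\\ \hline
1&1&1&1&0&1&0&1&0
\end{array}
\]
\caption{\label{f:example} Left: the whole matrix for
$(x_1 \vee x_2) \wedge (\neg x_1 \vee x_2) \wedge (\neg x_1 \vee \neg x_2)$.
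Right: the solution obtained from $x_1=0$, $x_2=1$, with the free cells in
bold.}
\end{figure}

\begin{property}
\label{p:variable}
The four rows of the gadget of $x_i$ are ordered iff
\[
w(x_i) \neq \zero \Rightarrow a_i=1, \qquad
a_i \leq b_i, \qquad \mbox{and} \qquad
w(\neg x_i) \neq \zero \Rightarrow b_i=0.
\]
\end{property}

The four keys agree outside one position. Deleting the positions they share,
the rows are ordered iff
\[
(0,\,w(x_i)) \;\lle\; (a_i,\,\zero) \;\lle\; (b_i,\,w(\neg x_i))
\;\lle\; (1,\,\zero).
\]
As $\zero$ is the least tail, these three inequalities are the three stated
conditions.

\begin{property}
\label{p:clause}
The two columns of the gadget of $c_j$ are ordered iff some $*$ in them
takes the value 1.
\end{property}

The two columns agree in the header. Between the header and the last row,
the left column is all 0, and the right column is 0 apart from its $*$
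cells. So if some $*$ is 1, the columns first differ by the pair $01$.
Otherwise they first differ in the last row, by the pair $10$.

\begin{property}
\label{p:rest}
All other pairs of neighbouring rows or columns are ordered.
\end{property}

Consider the rows. The header rows increase, and their key is smaller than
the first key of the gadget of $x_1$. The fourth row of each variable gadget
has the same key as the row below it, and has the least tail. Now consider
the columns. Every key consists of 0s followed by 1s, so each key column is,
cell by cell, at most the next key column. The remaining comparisons are
decided in the header, where every key column reads $0^m$ and both columns
of $c_j$ read $0^{m-j}1^{j}$. These vectors strictly increase from the key
to $c_1$, and from each $c_j$ to $c_{j+1}$.

\paragraph{Complete construction.}
By Property~\ref{p:rest}, an instantiation satisfies \DLex\ iff it meets the
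conditions of Properties~\ref{p:variable} and~\ref{p:clause} for all $i$ and
$j$.

Given an assignment satisfying $\varphi$, set both $a_i$ and $b_i$ to the
truth value of $x_i$, and set every $*$ in $w(\ell)$ to the truth value of
$\ell$. The conditions of Property~\ref{p:variable} hold because only true
literals have non-zero tails. The condition of Property~\ref{p:clause} holds
because every clause contains a true literal. Hence we have a solution.

Conversely, given a solution, set $x_i=a_i$ for each $i$. By
Property~\ref{p:clause}, every clause contains a literal $\ell$ with
$w(\ell) \neq \zero$. We apply Property~\ref{p:variable}. If $\ell=x_i$ then
$a_i=1$. If $\ell=\neg x_i$ then $a_i \leq b_i=0$. In both cases $\ell$ is
true, so the assignment satisfies $\varphi$.

The constraint therefore has a solution iff $\varphi$ is satisfiable.
\myqed

\medskip
The proof shows that the values taken by $(a_1,\ldots,a_n)$ in solutions are
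exactly the satisfying assignments of $\varphi$. As a result, pruning stays
hard when failure has been ruled out.

\begin{observation}
It is NP-complete to decide if a given value has a support in a \DLex\
constraint on 0/1 variables, even when some solution of the constraint is
supplied with the input.
\end{observation}
\myproof
A support can be checked in polynomial time. For hardness, add a new
positive literal $x_{n+1}$ to every clause of $\varphi$ and build the matrix
for the new formula. Setting all variables to true satisfies this formula
and gives a solution to supply. The value $a_{n+1}=0$ has a support iff
$\varphi$ is satisfiable.
\myqed

\section{Conclusions}

We have given a short, self-contained proof that complete propagation of
\DLex\ is NP-hard on 0/1 variables. In the reduction, the row ordering stops
a literal and its negation from both being used, and the column ordering
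makes every clause use one of its literals. Every other comparison holds
automatically. By Observation~\ref{o:generators}, the same argument shows
that it is NP-hard to prune all generator symmetric values when the
generators swap neighbouring rows and neighbouring columns.

\begin{thebibliography}{9}

\bibitem{bessiere}
C.~Bessiere, E.~Hebrard, B.~Hnich and T.~Walsh.
The complexity of global constraints.
In {\it Proc.\ AAAI}, pages 112--117, 2004.

\bibitem{lexchain}
M.~Carlsson and N.~Beldiceanu.
Arc-consistency for a chain of lexicographic ordering constraints.
Technical report, Swedish Institute of Computer Science, 2002.

\bibitem{cook}
S.~A. Cook.
The complexity of theorem-proving procedures.
In {\it Proc.\ STOC}, pages 151--158, 1971.

\bibitem{crawford}
J.~Crawford, M.~Ginsberg, E.~Luks and A.~Roy.
Symmetry-breaking predicates for search problems.
In {\it Proc.\ KR}, 1996.

\bibitem{flener}
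P.~Flener, A.~Frisch, B.~Hnich, Z.~Kiziltan, I.~Miguel, J.~Pearson and
T.~Walsh.
Breaking row and column symmetries in matrix models.
In {\it Proc.\ CP}, 2002.

\bibitem{frisch}
A.~Frisch, B.~Hnich, Z.~Kiziltan, I.~Miguel and T.~Walsh.
Global constraints for lexicographic orderings.
In {\it Proc.\ CP}, 2002.

\bibitem{knw09}
G.~Katsirelos, N.~Narodytska and T.~Walsh.
Breaking generator symmetry.
arXiv:0909.5099, 2009.

\bibitem{knw10}
G.~Katsirelos, N.~Narodytska and T.~Walsh.
On the complexity and completeness of static constraints for breaking row
and column symmetry.
In {\it Proc.\ CP}, 2010. arXiv:1007.0602.

\bibitem{nw13}
N.~Narodytska and T.~Walsh.
Breaking symmetry with different orderings.
In {\it Proc.\ CP}, 2013. arXiv:1306.5053.

\end{thebibliography}

\end{document}
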